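\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\defeq}{\triangleq}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Almost-Everywhere Quadratic Decay of the Information Rate Function beyond Linear Constraints and Finite Input Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a finite input alphabet and finitely many linear input constraints, the mutual information is known to fall at least quadratically with the distance from its maximizers. Counterexamples show that neither hypothesis can simply be dropped. We prove that such counterexamples are exceptional. First, for every channel with a finite input alphabet, quadratic decay survives the additional requirement that an average cost vector lie in a given closed convex set, for almost every cost function. Convexity is not needed when this requirement lowers the capacity. Second, for every closed constraint set, almost every discrete memoryless channel has quadratic decay. In the $N$-dimensional space of channels, those without decay of order $s\geq2$ form a set of Hausdorff dimension at most $N-1+1/(s-1)$, and this bound is attained if there are at least two more inputs than outputs. Third, for a compact Euclidean input alphabet, a finite output alphabet and a closed constraint on finitely many continuous average costs, almost every strictly positive polynomial perturbation, of a specified degree, of a strictly positive Lipschitz channel has quadratic decay in the Wasserstein distance.
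\end{abstract}

%***********************************************************
\section{Background}
Consider a channel $W$ with a finite input alphabet $\set{X}$ and output alphabet $\set{Y}$. Write $W_x$ for the output distribution given the letter $x$, and $q_p\defeq\sum_xp(x)W_x$ for the one induced by $p\in\set{P}(\set{X})$. The \emph{information rate function} is
\begin{equation}
I_W(p)\defeq\sum_{x\in\set{X}}p(x)\,D(W_x\Vert q_p).
\end{equation}
Logarithms are natural, $H$ is the entropy and $\norm{\cdot}$ is the Euclidean norm (the operator norm for matrices). For a nonempty closed constraint set $\set{A}\subseteq\set{P}(\set{X})$, let $C_\set{A}(W)$ be the maximum of $I_W$ on $\set{A}$, and let $\Pi_\set{A}$ be the set of maximizers. We say that $(W,\set{A})$ has \emph{decay of order $s$} if, for some $\alpha>0$,
\begin{equation}\label{eq:decay}
\Delta(p)\defeq C_\set{A}(W)-I_W(p)\geq\alpha\cdot\dist(p,\Pi_\set{A})^s\qquad\text{for all }p\in\set{A}.
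\end{equation}
By compactness, it is equivalent to ask for such a bound only on a neighborhood of $\Pi_\set{A}$ in $\set{A}$.

The case $s=2$, quadratic decay, is a step in the second-order converses of Strassen~\cite{strassen} and Polyanskiy, Poor and Verd\'u~\cite{ppv}. Cao and Tomamichel~\cite[Theorems~1 and~3]{ct} found gaps in both arguments and proved the property for every discrete memoryless channel (DMC) and every polytope $\set{A}$. Nakibo\u{g}lu and Cheng~\cite{nc} proved it for every channel with a finite input alphabet and every polytope, with explicit constants, and treated classical-quantum channels as well. They also gave two counterexamples, one with infinitely many linear constraints and one with an infinite input alphabet.

Our first result keeps the channel and the polytope arbitrary, and adds a constraint of arbitrary shape. We view a cost function $c:\set{X}\to\R^k$ as a matrix, so that $cp$ is the average cost under $p$.

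\begin{theorem}\label{thm:cost}
Let $W$ be any channel with a finite input alphabet $\set{X}$ and a measurable output alphabet. Let $\set{Q}\subseteq\set{P}(\set{X})$ be a nonempty polytope, let $\set{B}\subseteq\R^k$ be closed, and put
\begin{equation}
\set{A}(c)\defeq\{p\in\set{Q}\mid cp\in\set{B}\}.
\end{equation}
The following hold for Lebesgue-almost every $c\in\R^{k\times\set{X}}$ with $\set{A}(c)\neq\emptyset$.
\begin{enumerate}
\item[(a)] If $\set{B}$ is convex, then $(W,\set{A}(c))$ has quadratic decay.
\item[(b)] If $C_{\set{A}(c)}(W)<C_\set{Q}(W)$, then $\Pi_{\set{A}(c)}$ is finite and $(W,\set{A}(c))$ has quadratic decay, whether or not $\set{B}$ is convex.
\end{enumerate}
\end{theorem}

The special case $\set{B}=\R^k$ is the polytope theorem of~\cite{ct,nc}, which we use in the last step of the proof. Two further results vary the channel in place of the cost. Theorem~\ref{thm:channel} shows that, for \emph{every} closed $\set{A}$, almost every DMC has quadratic decay. It also bounds the Hausdorff dimension of the exceptional channels for each order $s$, sharply when $\abs{\set{X}}\geq\abs{\set{Y}}+2$. Theorem~\ref{thm:infinite} allows an infinite input alphabet and a nonlinear constraint simultaneously, for almost every member of a finite-dimensional family of strictly positive Lipschitz channels with finite output. Unlike those of~\cite{nc}, our constants are not explicit, and an almost-everywhere statement does not decide any single prescribed instance.

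The proof in~\cite{ct} rests on the fact that a polytope has finitely many tangent cones, which has no counterpart here. Our starting point is an observation of Bolte, Daniilidis and Lewis~\cite[Proposition~8]{bdl}: by Alexandrov's theorem, almost every \emph{linear} functional decays quadratically on a given compact convex set. That argument perturbs the objective by an arbitrary linear term, and neither a change of cost nor a change of channel acts in this way. We therefore have to show that these changes still detect every displacement of the input distribution. For infinite alphabets there is a second difficulty. Splitting a mass point into two at distance $h$ may change the derivative with respect to the channel by only $O(h^2)$, so Alexandrov's theorem alone gives only a bound of order $h^4$ in such directions. Lemma~\ref{lem:flat} removes this loss.

%***********************************************************
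\section{A proof by perturbation}
The proof of Theorem~\ref{thm:cost} has three steps.
\begin{enumerate}
\item For almost every $c$ that lowers the capacity, $I_W$ has a nonzero slope at each maximizer along some line within $\set{Q}$.
\item Shearing the constraint set along this line is a change of $c$. The derivative of $I_W$ with respect to the shear determines the input distribution. Together with the regularity of convex functions, this gives (b).
\item If $\set{B}$ is convex and the capacity is not lowered, then for almost every $c$ the distances to $\Pi_{\set{A}(c)}$ and to $\Pi_\set{Q}$ are comparable on $\set{A}(c)$. This gives (a).
\end{enumerate}

We begin with the regularity needed in Step 2). Let $f$ be a convex function on an open convex set $\Omega\subseteq\R^N$, and let $s\geq2$. Call $\theta\in\Omega$ \emph{$s$-regular} if there are $g\in\R^N$ and $K,\rho>0$ such that
\begin{equation}\label{eq:regular}
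\theta+h\in\Omega\quad\text{and}\quad f(\theta+h)\leq f(\theta)+\inner{g}{h}+K\norm{h}^{s/(s-1)}\qquad\text{for }\norm{h}\leq\rho.
\end{equation}
Then $f$ is differentiable at $\theta$ and $g=\nabla f(\theta)$. The next lemma is essentially known. For $s=2$, part (a) follows from Alexandrov's theorem, and for the corresponding dimension bounds see Buczolich and Seuret~\cite{bs}. We write $\set{H}^\beta$ for the $\beta$-dimensional Hausdorff measure.

\begin{lemma}\label{lem:convex}
Let $f$ and $s$ be as above.
\begin{enumerate}
\item[(a)] The points that are not $s$-regular form an $\set{H}^\beta$-null set, where $\beta=N-1+1/(s-1)$.
\item[(b)] Suppose that~\eqref{eq:regular} holds, that $\norm{g'-g}\leq R$, and that $f(\theta+h)\geq f(\theta)-\delta+\inner{g'}{h}$ for $\norm{h}\leq\rho$. Then $\delta\geq\kappa\norm{g'-g}^s$, where $\kappa>0$ depends only on $K,\rho,R$ and $s$.
\end{enumerate}
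\end{lemma}
\begin{proof}
The distributional Laplacian of $f$ is a nonnegative Radon measure $\mu$. By the density theorem~\cite[Theorem~6.9]{mattila}, $\set{H}^\beta$-almost every $\theta$ satisfies $\mu(B(\theta,r))=O(r^\beta)$ as $r\to0$. At such a point take a subgradient $g$ and put $u(h)\defeq f(\theta+h)-f(\theta)-\inner{g}{h}\geq0$. By Green's formula, the mean of $u$ on the sphere of radius $r$ about $0$ is a constant times
\begin{equation}
\int_0^r\mu(B(\theta,t))\,t^{1-N}\dd t=O(r^{\beta+2-N})=O(r^{s/(s-1)}).
\end{equation}
By convexity, $u(h)$ is at most the mean of $u$ on $B(h,\norm{h})$. As $u\geq0$, this is at most $2^N$ times its mean on $B(0,2\norm{h})$. This proves (a).

For (b), let $e\defeq g'-g$ and $h\defeq\eta\norm{e}^{s-2}e$, where $\eta>0$ satisfies $\eta R^{s-1}\leq\rho$ and $K\eta^{1/(s-1)}\leq1/2$. Comparing the two bounds on $f(\theta+h)$ gives $\delta\geq(\eta-K\eta^{s/(s-1)})\norm{e}^s\geq\frac{\eta}{2}\norm{e}^s$.
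\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
We drop $W$ from the notation. Recall that $I$ is continuous and concave, that $0\leq I\leq\log\abs{\set{X}}$, and that the conditional entropy $H(p)-I(p)$ is concave in $p$. Put $\gamma(c)\defeq C_{\set{A}(c)}$, with the value $-\infty$ if $\set{A}(c)$ is empty. This function is upper semicontinuous, hence Borel.

\emph{Step 1.} We claim that $\set{Z}\defeq\{c\mid\gamma(c)=\ell\}$ is null for every real $\ell<C_\set{Q}$. Fix $p_0\in\Pi_\set{Q}$ and let $S_\lambda\defeq\lambda\,\mathrm{Id}+(1-\lambda)p_0\mathbf{1}^\trans$ for $0<\lambda\leq1$. These matrices are invertible, map $\set{Q}$ into itself, and satisfy $S_\lambda S_{\lambda'}=S_{\lambda\lambda'}$. Since $S_\lambda\set{A}(c)\subseteq\set{A}(cS_\lambda^{-1})$, concavity gives
\begin{equation}
\gamma(cS_\lambda^{-1})\geq\lambda\ell+(1-\lambda)C_\set{Q}>\ell\qquad\text{for }c\in\set{Z},\ \lambda<1.
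\end{equation}
Thus the uncountably many sets $\set{Z}S_\lambda^{-1}$ are pairwise disjoint. One of them must be null, and so $\set{Z}$ is null. As $\set{Q}$ has finitely many faces, almost every $c$ satisfies
\begin{equation}\label{eq:faces}
\gamma(c)\neq C_\set{F}\qquad\text{for every nonempty face }\set{F}\text{ of }\set{Q}\text{ with }C_\set{F}<C_\set{Q}.
\end{equation}

\emph{Step 2.} Call $(v,\set{U})$ a \emph{chart} if $v\in\R^\set{X}$, the set $\set{U}$ is nonempty and relatively open in $\set{Q}$, and
\begin{equation}\label{eq:chart}
p\pm3v\in\set{Q}\quad\text{and}\quad I(p+3v)>I(p+2v)\qquad\text{for all }p\in\overline{\set{U}}.
\end{equation}
Suppose that $p$ lies in the relative interior of a face $\set{F}$ and $I(p)<C_\set{F}$. Let $v$ be a small positive multiple of $p'-p$, where $p'\in\Pi_\set{F}$. Then $p\pm4v\in\set{F}$ and, by concavity, $I(p+3v)>I(p+2v)$. Each defining inequality of $\set{Q}$ is either tight at $p$, and then unaffected by moving along $v$, or slack at both points $p\pm3v$. Hence $p$ lies in a chart. By the Lindel\"of property, we may fix countably many charts that cover all such points $p$.

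Fix one of them. We show that, for almost every $c$, each $p^\star\in\Pi_{\set{A}(c)}\cap\set{U}$ admits an $\alpha>0$ with
\begin{equation}\label{eq:local}
I(p)\leq I(p^\star)-\alpha\norm{p-p^\star}^2\qquad\text{for all }p\in\set{A}(c)\cap\set{U}.
\end{equation}
Let $\set{K}\defeq\{p+tv\mid p\in\overline{\set{U}},\ \abs{t}\leq1\}$, and put $\psi_r(t)\defeq I(r+tv)$ for $r\in\set{K}$ and $\abs{t}<1$. By~\eqref{eq:chart}, $p(x)\geq3\abs{v(x)}$ on $\overline{\set{U}}$. Therefore $\norm{v}_1\leq1/3$ and $(r+tv)(x)\geq\abs{v(x)}$, so the second derivative of $t\mapsto H(r+tv)$ is at least $-\norm{v}_1\geq-1$. As $I-H$ is convex, $\psi_r(t)+t^2/2$ is convex. Being also concave, $\psi_r$ is differentiable. Comparing slopes on the segment from $p-3v$ to $p+3v$ gives
\begin{equation}\label{eq:slope}
0<a\defeq\min_{p\in\overline{\set{U}}}\big[I(p+3v)-I(p+2v)\big]\leq\psi_r'(t)\leq\log\abs{\set{X}}.
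\end{equation}

For $\theta\in\R^\set{X}$ with $\norm{\theta}<1/2$, define the linear map $T_\theta$ by
\begin{equation}
T_\theta r\defeq r+\inner{\theta}{r}v,\qquad\text{so that}\qquad T_\theta^{-1}p=p-\frac{\inner{\theta}{p}}{1+\inner{\theta}{v}}\,v.
\end{equation}
Then $T_\theta\set{K}\subseteq\set{Q}$ and $T_\theta^{-1}\set{U}\subseteq\set{K}$. Fix any $c_0$, and put $\set{R}\defeq\set{A}(c_0)\cap\set{K}$ and $c\defeq c_0T_\theta^{-1}$. We have
\begin{equation}\label{eq:sandwich}
\set{A}(c)\cap\set{U}\subseteq T_\theta\set{R}\subseteq\set{A}(c).
\end{equation}
If $\set{R}$ is empty, there is nothing to prove for these $c$. Otherwise define
\begin{equation}
f(\theta)\defeq\max_{r\in\set{R}}f_r(\theta),\qquad f_r(\theta)\defeq I(T_\theta r)+\tfrac12\norm{\theta}^2=\psi_r(\inner{\theta}{r})+\tfrac12\norm{\theta}^2 .
\end{equation}
Each $f_r$ is convex because $\norm{r}\leq1$. Its gradient is $b_rr+\theta$, where $b_r\defeq\psi_r'(\inner{\theta}{r})$.

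By Lemma~\ref{lem:convex}(a), almost every $\theta$ is $2$-regular for $f$. Take such a $\theta$, together with $p^\star\in\Pi_{\set{A}(c)}\cap\set{U}$ and $p\in\set{A}(c)\cap\set{U}$, and write $p^\star=T_\theta r^\star$ and $p=T_\theta r$. By~\eqref{eq:sandwich}, $f(\theta)=f_{r^\star}(\theta)$, and so $\nabla f(\theta)=\nabla f_{r^\star}(\theta)$. The tangent plane of $f_r$ at $\theta$ lies below $f$. Thus Lemma~\ref{lem:convex}(b) and~\eqref{eq:slope} give
\begin{equation}
I(p^\star)-I(p)=f(\theta)-f_r(\theta)\geq\kappa\norm{b_rr-b_{r^\star}r^\star}^2
\end{equation}
with $\kappa$ independent of $p$. Summing coordinates shows that $\abs{b_r-b_{r^\star}}\leq\norm{b_rr-b_{r^\star}r^\star}_1$, whence $a\norm{r-r^\star}_1\leq2\norm{b_rr-b_{r^\star}r^\star}_1$. Since $\norm{p-p^\star}\leq2\norm{r-r^\star}$, we obtain~\eqref{eq:local}.

Let $\set{E}$ be the set of $c$ for which some $p^\star\in\Pi_{\set{A}(c)}\cap\set{U}$ admits no $\alpha$. For each integer $j\geq1$, the pairs $(c,p^\star)$ violating~\eqref{eq:local} with $\alpha=1/j$ form a $\sigma$-compact set. So $\set{E}$ is the projection of a Borel set, and both $\set{E}$ and $\{(c_0,\theta)\mid c_0T_\theta^{-1}\in\set{E}\}$ are analytic, hence Lebesgue measurable. We have shown that the latter set has a null section for every $c_0$. By Fubini's theorem, $\set{E}T_\theta$ is null for some $\theta$. Hence $\set{E}$ is null.

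Now let $c$ satisfy~\eqref{eq:faces} and avoid the sets $\set{E}$ of all our charts, and suppose that $-\infty<\gamma(c)<C_\set{Q}$. Any maximizer $p^\star$ lies in the relative interior of some face $\set{F}$, and $I(p^\star)<C_\set{F}$ by~\eqref{eq:faces}. So it lies in one of the charts and satisfies~\eqref{eq:local}. The compact set $\Pi_{\set{A}(c)}$ therefore consists of finitely many isolated points, and (b) follows.

\emph{Step 3.} It remains to treat convex $\set{B}$ with $\gamma(c)=C_\set{Q}$. In this case $\Pi_{\set{A}(c)}=\Pi_\set{Q}\cap\set{A}(c)$, and $0$ belongs to the closed convex set $c\Pi_\set{Q}-\set{B}$. Replacing $c$ by $c+w\mathbf{1}^\trans$ translates this set by $w$, and the boundary of a convex set is null. By Fubini's theorem, after discarding a null set of $c$ we may assume that $c\Pi_\set{Q}-\set{B}$ contains a closed ball of some radius $\rho>0$ about $0$.

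We now use Robinson's argument~\cite{robinson}. Given $p\in\set{A}(c)$, let $r$ be its nearest point in $\Pi_\set{Q}$, and let $e\defeq cr-cp$. If $e=0$, then $r\in\Pi_{\set{A}(c)}$. Otherwise choose $r'\in\Pi_\set{Q}$ and $w\in\set{B}$ with $cr'-w=-\rho e/\norm{e}$, and put $\lambda\defeq\norm{e}/(\norm{e}+\rho)$. The point $(1-\lambda)r+\lambda r'\in\Pi_\set{Q}$ has average cost $(1-\lambda)cp+\lambda w\in\set{B}$, so it lies in $\Pi_{\set{A}(c)}$. In both cases
\begin{equation}
\dist(p,\Pi_{\set{A}(c)})\leq\big(1+\sqrt2\,\norm{c}/\rho\big)\dist(p,\Pi_\set{Q}).
\end{equation}
Since $(W,\set{Q})$ has quadratic decay~\cite{ct,nc}, this proves (a).
\end{proof}

%***********************************************************
\section{Channels with arbitrary input constraints}
We next fix the constraint and vary the channel. Any closed set is allowed. Examples are a bound on the input entropy, a bound on the number of letters used, and the set of product distributions for several independent senders. Let $n\defeq\abs{\set{X}}\geq2$ and $m\defeq\abs{\set{Y}}\geq2$ be finite, so that the DMCs form a polytope of dimension $N\defeq n(m-1)$. Let $\set{E}_s(\set{A})$ be the set of DMCs $W$ for which $(W,\set{A})$ does not have decay of order $s$.

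\begin{theorem}\label{thm:channel}
With this notation, the following hold.
\begin{enumerate}
\item[(a)] For every nonempty closed $\set{A}\subseteq\set{P}(\set{X})$ and every $s\geq2$,
\begin{equation}
\set{H}^{N-1+1/(s-1)}\big(\set{E}_s(\set{A})\big)=0.
\end{equation}
In particular, $(W,\set{A})$ has quadratic decay for Lebesgue-almost every $W$.
\item[(b)] If $n\geq m+2$, there is a compact convex $\set{A}$ such that $\set{E}_s(\set{A})$ has Hausdorff dimension exactly $N-1+1/(s-1)$ for every $s\geq2$. For this $\set{A}$, the set $\bigcap_{s\geq2}\set{E}_s(\set{A})$ is comeagre in a nonempty open set of channels.
\end{enumerate}
\end{theorem}

The function $W\mapsto I_W(p)$ is convex. At a channel with positive entries, its derivative in a direction $V$ whose rows sum to zero is
\begin{equation}\label{eq:G}
G(p)[V]\defeq\sum_xp(x)\inner{V_x}{\log(W_x/q_p)}.
\end{equation}
We identify $G(p)$ with the list of vectors $G_x(p)\defeq p(x)\log(W_x/q_p)\in\R^\set{Y}$, each taken modulo constant vectors. The main point is that this derivative determines $p$ in a stable way.

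\begin{lemma}\label{lem:inverse}
Let $W$ be a DMC with positive entries. Suppose that $I_W(p^\star)>0$ and that at most one $x$ satisfies $W_x=q^\star$, where $q^\star\defeq q_{p^\star}$. Then there is a $K$ such that $\norm{p-p^\star}\leq K\norm{G(p)-G(p^\star)}$ for all $p\in\set{P}(\set{X})$.
\end{lemma}
\begin{proof}
Put $\epsilon\defeq\norm{G(p)-G(p^\star)}$. It suffices to treat small $\epsilon$, and all constants below depend only on $W$ and $p^\star$. Since $I_W(p^\star)>0$, there are outputs $y,y'$ such that $\xi_x\defeq\log(W_x(y)/W_x(y'))$ is not constant on the support of $p^\star$. Define
\begin{equation}
\xi\defeq\log\frac{q_p(y)}{q_p(y')},\qquad a_x\defeq p(x)(\xi_x-\xi),\qquad\omega_x\defeq\sqrt{W_x(y)W_x(y')},
\end{equation}
and define $\xi^\star$ and $a_x^\star$ from $p^\star$ in the same way. Then $a_x-a_x^\star=O(\epsilon)$, and the set $\set{J}\defeq\{x\mid a_x^\star\neq0\}$ is nonempty.

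Let $\sigma(t)\defeq\sinh(t/2)/t$, with $\sigma(0)=1/2$. This function is smooth, and $\sigma'(t)$ has the sign of $t$. For every $p$ we have
\begin{equation}\label{eq:sinh}
\sum_x\omega_xa_x\,\sigma(\xi_x-\xi)=\tfrac12\big(q_p(y)e^{-\xi/2}-q_p(y')e^{\xi/2}\big)=0.
\end{equation}
Put $\Psi(t)\defeq\sum_x\omega_xa^\star_x\,\sigma(\xi_x-t)$. As $\xi$ stays in a bounded interval,~\eqref{eq:sinh} gives $\Psi(\xi^\star)=0$ and $\Psi(\xi)=O(\epsilon)$. For small $\epsilon$, the numbers $a_x$ and $a_x^\star$ have the same sign for each $x\in\set{J}$. Hence $\xi$ and $\xi^\star$ lie in the same component of $\R\setminus\{\xi_x\mid x\in\set{J}\}$. On that component,
\begin{equation}
\Psi'(t)=-\sum_{x\in\set{J}}\omega_xa_x^\star\,\sigma'(\xi_x-t)<0.
\end{equation}
Monotonicity and $\Psi'(\xi^\star)\neq0$ now imply $\xi-\xi^\star=O(\epsilon)$.

Fix $x_0\in\set{J}$. From $a_{x_0}-a_{x_0}^\star=(p-p^\star)(x_0)\,(\xi_{x_0}-\xi^\star)+p(x_0)(\xi^\star-\xi)$ we get $(p-p^\star)(x_0)=O(\epsilon)$. In particular, $p(x_0)\geq p^\star(x_0)/2>0$ for small $\epsilon$. Consider finally the identity
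\begin{equation}
G_x(p)-G_x(p^\star)=(p-p^\star)(x)\log(W_x/q^\star)+p(x)\log(q^\star/q_p).
\end{equation}
At $x=x_0$ it shows that $\log(q^\star/q_p)=O(\epsilon)$ modulo constants. It then gives $(p-p^\star)(x)=O(\epsilon)$ whenever $W_x\neq q^\star$, because $\log(W_x/q^\star)$ is not a constant vector for such $x$. At most one coordinate remains, and it is determined by normalization.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:channel}]
(a) The channels with a zero entry or two equal rows form a set of dimension at most $N-1$, which we discard. The function $f\defeq C_\set{A}$ is convex, being a maximum of convex functions. By Lemma~\ref{lem:convex}(a), we may assume that $W$ is $s$-regular for $f$. If $f(W)=0$, then $\Pi_\set{A}=\set{A}$ and~\eqref{eq:decay} is trivial. Otherwise take $p^\star\in\Pi_\set{A}$. For each $p\in\set{A}$, the tangent plane at $W$ of $W'\mapsto I_{W'}(p)$ lies below $f$. So $G(p^\star)=\nabla f(W)$. Since $G$ is bounded, Lemmas~\ref{lem:convex}(b) and~\ref{lem:inverse} give
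\begin{equation}
\Delta(p)\geq\kappa\norm{G(p)-G(p^\star)}^s\geq\kappa K^{-s}\norm{p-p^\star}^s.
\end{equation}

(b) We reduce the maximization of $I_W$ to a linear problem on a planar convex set with an edge of every rational slope in $(0,1)$. For a reduced fraction $r=a/b\in(0,1)$, let $\nu_r\defeq\eta/(b^2\log^2b)$, where $\eta>0$ is small. These weights are summable, so
\begin{equation}
\set{B}\defeq\Big\{(\eta,\eta)+\sum_rt_r\nu_r\cdot(1,r)\ \Big\vert\ 0\leq t_r\leq1\Big\}
\end{equation}
is compact and convex. Let $\set{Q}$ consist of the distributions supported on $\{1,\dots,m+2\}$, and define $\set{A}(c)$ as in Theorem~\ref{thm:cost}. We take $\set{A}\defeq\set{A}(c^0)$, where $c^0p\defeq(p(m+1),p(m+2))$. Let $u$ be uniform on $\set{Y}=\{1,\dots,m\}$. For a small $\zeta>0$, put
\begin{equation}
W^0_x\defeq\tfrac12\delta_x+\tfrac12u\quad(x\leq m),\qquad W^0_{m+1}\defeq(\tfrac12+\zeta)\delta_1+(\tfrac12-\zeta)u,\qquad W^0_x\defeq u\quad(x\geq m+2).
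\end{equation}

For $(W,c)$ near $(W^0,c^0)$, the vectors $(W_x,c(x))$ with $x\leq m+2$ form a basis of $\R^{m+2}$. As in Muroga's method~\cite{muroga}, solve
\begin{equation}
\inner{W_x}{z}+\inner{c(x)}{\lambda}=-H(W_x),\qquad x=1,\dots,m+2,
\end{equation}
for $z\in\R^m$ and $\lambda\in\R^2$, and write $z=\log q^\star+C_0\mathbf{1}$ with $q^\star$ a distribution. Then $D(W_x\Vert q^\star)=C_0+\inner{\lambda}{c(x)}$ for these $x$, so
\begin{equation}\label{eq:planar}
I_W(p)=C_0+\inner{\lambda}{cp}-D(q_p\Vert q^\star)\qquad\text{for }p\in\set{Q}.
\end{equation}
At $(W^0,c^0)$ we have $q^\star=u$, $C_0=D(W_1^0\Vert u)$, $\lambda_1=D(W^0_{m+1}\Vert u)-C_0$ and $\lambda_2=-C_0$. If $\zeta$ is small, then near this point $\lambda_2<0$ and $\vartheta\defeq-\lambda_1/\lambda_2\in(0,1)$. For $w\in\set{B}$, the equations $q_p=q^\star$ and $cp=w$ have a unique solution $p_w$ supported on $\{1,\dots,m+2\}$. If $\eta$ is small, its $m+2$ entries are positive for all $w\in\set{B}$ at $(W^0,c^0)$, and hence also nearby. Thus $p_w\in\set{A}(c)$. By~\eqref{eq:planar}, the maximizers are exactly the $p_w$ for which $w$ maximizes
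\begin{equation}
\inner{\lambda}{w}=\text{const}+\abs{\lambda_2}\sum_rt_r\nu_r(\vartheta-r).
\end{equation}

For irrational $\vartheta$ the maximizer is unique, with $t_r=1$ for $r<\vartheta$ and $t_r=0$ otherwise. Replacing a single $t_r$ by $1-t_r$ gives a feasible $p_w$ with
\begin{equation}
\Delta(p_w)=\abs{\lambda_2}\,\nu_r\abs{\vartheta-r},\qquad\dist(p_w,\Pi_{\set{A}(c)})\geq\nu_r/\norm{c}.
\end{equation}
So decay of order $s$ fails if $\inf_r\abs{\vartheta-r}/\nu_r^{s-1}=0$. This happens if, for some $\tau>2(s-1)$, infinitely many fractions satisfy $\abs{\vartheta-a/b}<b^{-\tau}$. By the Jarn\'{\i}k--Besicovitch theorem~\cite[Theorem~10.3]{falconer}, the irrationals with this property for a given $\tau>2$ have Hausdorff dimension $2/\tau$ in every interval.

Fix $c=c^0$. The function $W\mapsto\vartheta$ is smooth, and varying $\zeta$ shows that its derivative at $W^0$ is nonzero. It is therefore one coordinate of a smooth local coordinate system. It follows that $\set{E}_s(\set{A})$ has dimension at least $N-1+2/\tau$. Letting $\tau\downarrow2(s-1)$ and using (a) gives the dimension claim. The Liouville numbers are comeagre and have the approximation property for every $\tau$, which gives the last claim.
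\end{proof}

The same example shows that the null set in Theorem~\ref{thm:cost} can have full Hausdorff dimension and be comeagre in an open set of costs. Indeed, fix $W=W^0$. Rescaling the first row of $c$ shows that $c\mapsto\vartheta$ has a nonzero derivative at $c^0$, and the last paragraph of the proof applies.

For convex sets, the condition $n\geq m+2$ in (b) is necessary. If $n\leq m+1$, the vectors $(W_x,H(W_x))$ are linearly independent for all positive channels outside the zero set of a nonzero analytic function, a set of dimension at most $N-1$. For convex $\set{A}$ and $p^\star\in\Pi_\set{A}$, the standard bound $\Delta(p)\geq D(q_p\Vert q_{p^\star})$ and Pinsker's inequality give $q_p-q_{p^\star}=O(\sqrt{\Delta(p)})$. The formula $I_W(p)=H(q_p)-\sum_xp(x)H(W_x)$ then gives $\sum_x(p-p^\star)(x)H(W_x)=O(\sqrt{\Delta(p)})$. Quadratic decay follows from the linear independence.

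%***********************************************************
\section{Channels with infinite input alphabets}
Now let $\set{X}\subset\R^d$ be any nonempty compact set, and keep $m=\abs{\set{Y}}\geq2$ finite. Inputs are Borel probability measures, and sums over $x$ become integrals. We measure distances by the $1$-Wasserstein metric
\begin{equation}
d_1(p,p')\defeq\sup\Big\{\int\varphi\dd(p-p')\ \Big\vert\ \varphi:\set{X}\to\R\text{ is $1$-Lipschitz}\Big\}.
\end{equation}
It makes $\set{P}(\set{X})$ compact, and for finite $\set{X}$ it is equivalent to the Euclidean distance.

\begin{theorem}\label{thm:infinite}
Let $c:\set{X}\to\R^k$ be continuous, let $\set{B}\subseteq\R^k$ be closed, and suppose that $\set{A}\defeq\{p\in\set{P}(\set{X})\mid\int c\dd p\in\set{B}\}$ is nonempty. Put $L\defeq m+k+1$. Let $\Theta$ be the finite-dimensional space of maps $\set{X}\to\R^\set{Y}$ whose components are polynomials of degree at most $4L$ and sum to zero. Let $W^0$ be a channel with positive entries such that $x\mapsto W^0_x$ is Lipschitz, and let $\Omega$ be the set of channels in $W^0+\Theta$ with positive entries. Then for Lebesgue-almost every $W\in\Omega$ there is an $\alpha>0$ such that
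\begin{equation}
I_W(p)\leq C_\set{A}(W)-\alpha\cdot d_1(p,\Pi_\set{A})^2\qquad\text{for all }p\in\set{A}.
\end{equation}
For almost every $W\in\Omega$ with $C_\set{A}(W)>0$, the maximizer is moreover unique and is supported on at most $L$ points.
\end{theorem}

The unconstrained case is $k=0$. We will show that, almost everywhere, small perturbations that vanish to second order at the optimal mass points cannot raise the capacity at all. This is in the spirit of generic strict complementarity~\cite{dl}. As in Prony's method, we locate the mass points through the kernel of a moment matrix.

Let $\set{V}$ be the space of functions on $\set{X}$ given by polynomials of degree at most $2L$, and let $\R_0^\set{Y}$ be the space of vectors summing to zero. Fix inner products on all the finite-dimensional spaces involved. For a linear functional $g$ on $\Theta$, let $M_g$ be the linear map that sends $\varphi\in\set{V}$ to the bilinear form $(\psi,v)\mapsto g[\varphi\psi v]$ on $\set{V}\times\R_0^\set{Y}$. Put
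\begin{equation}
\set{N}_g\defeq\Span\{\varphi\psi v\mid\varphi,\psi\in\ker M_g,\ v\in\R_0^\set{Y}\}\subseteq\Theta.
\end{equation}
Note that $\Omega$ is open and convex in $W^0+\Theta$.

\begin{lemma}\label{lem:flat}
Let $f$ be convex on $\Omega$. Almost every $W\in\Omega$ is $2$-regular and satisfies $f(W+V)\leq f(W)$ for all sufficiently small $V\in\set{N}_{\nabla f(W)}$.
\end{lemma}
\begin{proof}
Almost every point is $2$-regular by Lemma~\ref{lem:convex}(a). At such a point $W$, let $\Gamma_W$ be the orthogonal projector onto $\ker M_{\nabla f(W)}$. For fixed $\varphi,\psi\in\set{V}$ and $v\in\R_0^\set{Y}$, put $V(W)\defeq(\Gamma_W\varphi)(\Gamma_W\psi)v$. Letting $\varphi,\psi,v$ run over bases, with both signs of $v$, gives a finite symmetric spanning set of $\set{N}_{\nabla f(W)}$. By convexity of $f$, it therefore suffices to prove the following for each fixed triple: for almost every $W$, there is a $t>0$ with $W+tV(W)\in\Omega$ and $f(W+tV(W))\leq f(W)$.

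The $2$-regular points at which this fails form a Borel set. Suppose that it has positive measure. It then contains a compact set $\set{Z}$ of positive measure on which~\eqref{eq:regular} holds with common constants, and on which all nonzero singular values of $M_{\nabla f(W)}$ are at least some $\sigma_0>0$. Take $W,W'\in\set{Z}$, with gradients $g,g'$ and projectors $\Gamma,\Gamma'$. Lemma~\ref{lem:convex}(b), applied at $W$ to the tangent plane at $W'$, gives
\begin{equation}\label{eq:cocoercive}
\kappa\norm{g'-g}^2\leq f(W)-f(W')+g'[W'-W]\leq(g'-g)[W'-W]
\end{equation}
with $\kappa$ uniform on $\set{Z}$. In particular, $\nabla f$ is Lipschitz on $\set{Z}$. Next,
\begin{equation}
\sigma_0\norm{(\mathrm{Id}-\Gamma')\Gamma}\leq\norm{M_{g'}\Gamma}\leq\norm{M_{g'}-M_g},
\end{equation}
and the same holds with the two points exchanged. Since $\Gamma-\Gamma'=(\mathrm{Id}-\Gamma')\Gamma-\Gamma'(\mathrm{Id}-\Gamma)$, we get $\norm{\Gamma-\Gamma'}=O(\norm{g-g'})$. Thus $V(\cdot)$ is Lipschitz on $\set{Z}$, say with constant $\Lambda$. Moreover, $g'[\varphi'\psi'v]$ vanishes as soon as one of $\varphi',\psi'\in\set{V}$ lies in $\ker M_{g'}$, and likewise for $g$. Hence, uniformly on $\set{Z}$,
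\begin{equation}\label{eq:second}
g[V(W)]=0,\qquad g'[V(W)]=g'\big[((\Gamma-\Gamma')\varphi)((\Gamma-\Gamma')\psi)v\big]=O(\norm{g-g'}^2).
\end{equation}

For $0<t<1/\Lambda$, the image of $\set{Z}$ under $W\mapsto W+tV(W)$ has volume at least $(1-t\Lambda)^{\dim\Theta}\vol(\set{Z})$. It lies in an $O(t)$-neighborhood of the compact set $\set{Z}$, and the volume of this neighborhood tends to $\vol(\set{Z})$ as $t\to0$. So the image meets $\set{Z}$ for every small $t>0$; that is, there are $W,W'\in\set{Z}$ with $W'=W+tV(W)$. For this pair,~\eqref{eq:cocoercive} and~\eqref{eq:second} give $\kappa\norm{g-g'}^2\leq t\cdot O(\norm{g-g'}^2)$. If $t$ is small enough, this forces $g'=g$. But then
\begin{equation}
f(W')\leq f(W)+g'[W'-W]=f(W)+t\,g[V(W)]=f(W),
\end{equation}
which contradicts $W\in\set{Z}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Fix a $W$ as in Lemma~\ref{lem:flat} for the convex function $f\defeq C_\set{A}$. If $f(W)=0$, then $\Pi_\set{A}=\set{A}$ and there is nothing to prove. Assume that $f(W)>0$. Constants below may depend on $W$ but not on $p$.

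Firstly, we identify $\ker M_g$ for $g\defeq\nabla f(W)$. Both $I_W(p)$ and membership of $p$ in $\set{A}$ depend only on the mean of $(W_x,H(W_x),c(x))$, a vector in an affine space of dimension $m+k$. By Carath\'eodory's theorem, some maximizer $p^\star$ is supported on at most $L$ points. Let $q^\star\defeq q_{p^\star}$, and let $\set{S}$ be the set of its mass points $z$ with $W_z\neq q^\star$. This set is nonempty because $f(W)>0$. Regard $G(p)$ in~\eqref{eq:G} as a functional on $\Theta$. As in the proof of Theorem~\ref{thm:channel}(a), we have $g=G(p^\star)$ and
\begin{equation}\label{eq:gradient}
\norm{G(p)-G(p^\star)}^2=O(\Delta(p))\qquad\text{for }p\in\set{A}.
\end{equation}
Explicitly,
\begin{equation}
g[\varphi\psi v]=\sum_{z\in\set{S}}p^\star(z)\,\varphi(z)\psi(z)\inner{v}{\log(W_z/q^\star)}.
\end{equation}
Polynomials of degree at most $L$ interpolate arbitrary values on $\set{S}$. So $\ker M_g$ consists exactly of the functions in $\set{V}$ that vanish on $\set{S}$. The polynomial
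\begin{equation}
\pi(x)\defeq\prod_{z\in\set{S}}\norm{x-z}^2
\end{equation}
is a sum of squares of polynomials of degree at most $L$ that vanish on $\set{S}$. Hence $\pi U\in\set{N}_g$ for every polynomial map $U:\set{X}\to\R_0^\set{Y}$ of degree at most $L$.

For $W+V\in\Omega$, direct computation gives $I_{W+V}(p)=I_W(p)+G(p)[V]+R(p,V)$, where
\begin{equation}
R(p,V)\defeq\int D(W_x+V_x\Vert W_x)\dd p(x)-D\Big(q_p+\int V\dd p\,\Big\Vert\,q_p\Big).
\end{equation}
By the log-sum inequality, $R(p,V)\geq0$, with equality only if $V_x(y)/W_x(y)$ is $p$-almost surely constant in $x$ for every $y$. For small $V\in\set{N}_g$ and all $p\in\set{A}$, Lemma~\ref{lem:flat} gives $I_{W\pm V}(p)\leq f(W)$. Therefore
\begin{equation}\label{eq:two}
\abs{G(p)[V]}\leq\Delta(p),\qquad R(p,V)\leq2\Delta(p).
\end{equation}

Secondly, we prove uniqueness. Fix outputs $y\neq y'$ and let $v\defeq\delta_y-\delta_{y'}$. For a maximizer $p$, apply~\eqref{eq:two} to small multiples of $\pi\psi v$ with $\psi\in\{1,x_1,\dots,x_d\}$. Each function $\pi(x)\psi(x)/W_x(y)$ is then $p$-almost surely constant. If the constant for $\psi=1$ were nonzero, $p$ would be a point mass and $I_W(p)$ would vanish. So $\pi=0$ almost surely, and every maximizer, including $p^\star$, is supported on $\set{S}$. Lemma~\ref{lem:inverse} now applies to the restriction of $W$ to $\set{S}$. Since the restriction map from $\Theta$ to $(\R_0^\set{Y})^\set{S}$ is onto, it yields
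\begin{equation}\label{eq:finite}
d_1(\bar p,p^\star)=O\big(\norm{G(\bar p)-G(p^\star)}\big)\qquad\text{for all }\bar p\in\set{P}(\set{S}).
\end{equation}
Together with~\eqref{eq:gradient}, this shows that $\Pi_\set{A}=\{p^\star\}$. By compactness, it remains to consider $p\in\set{A}$ in a small neighborhood of $p^\star$.

Thirdly, we bound $a\defeq\int\pi\dd p$. Put $b\defeq\int\pi^2\dd p$. Use~\eqref{eq:two} with $V$ a fixed small multiple of $\pi v$. By Pinsker's inequality, the first term of $R(p,V)$ is at least a positive constant times $b$. The subtracted divergence is at most the corresponding $\chi^2$-divergence, which is $O(a^2)$. Thus
\begin{equation}\label{eq:b}
b=O(\Delta(p)+a^2).
\end{equation}
Next choose a polynomial map $U:\set{X}\to\R_0^\set{Y}$ of degree at most $L$ with $U(z)=W_z-q^\star$ on $\set{S}$. For $z\in\set{S}$,
\begin{equation}
\inner{U(z)}{\log(W_z/q^\star)}=D(W_z\Vert q^\star)+D(q^\star\Vert W_z)>0.
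\end{equation}
Outside any neighborhood of $\set{S}$, the function $\pi$ is bounded away from zero. By continuity, there are $\kappa_1,\kappa_2>0$ such that $\inner{U(x)}{\log(W_x/q_p)}\geq\kappa_1-\kappa_2\pi(x)$ for all $x\in\set{X}$ and all $p$ near $p^\star$. By~\eqref{eq:two},
\begin{equation}
\kappa_1a-\kappa_2b\leq G(p)[\pi U]=O(\Delta(p)).
\end{equation}
With~\eqref{eq:b}, this gives $a=O(\Delta(p)+a^2)$. As $a\to0$ when $p\to p^\star$, we conclude that $a=O(\Delta(p))$ near $p^\star$.

Finally, let $\bar p\in\set{P}(\set{S})$ be the image of $p$ under a measurable nearest-point map onto $\set{S}$. It need not belong to $\set{A}$. Since $\dist(x,\set{S})^2=O(\pi(x))$, the Cauchy--Schwarz inequality gives
\begin{equation}
d_1(p,\bar p)\leq\int\dist(x,\set{S})\dd p(x)=O(\sqrt a)=O\big(\sqrt{\Delta(p)}\big).
\end{equation}
The entries of $W$ are Lipschitz and bounded away from zero, so $G$ is Lipschitz with respect to $d_1$. With~\eqref{eq:gradient}, we obtain $\norm{G(\bar p)-G(p^\star)}=O(\sqrt{\Delta(p)})$, and~\eqref{eq:finite} gives $d_1(\bar p,p^\star)=O(\sqrt{\Delta(p)})$. The triangle inequality now yields $d_1(p,p^\star)^2=O(\Delta(p))$, as required.
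\end{proof}

%***********************************************************
\end{document}
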